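\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.\;}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\rk}{\mathsf{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sv}{\vec s}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{Computing the Distortion of Randomized Scoring Rules:\\ Strong NP-Hardness and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized positional scoring rule selects each alternative with probability proportional to its score. Ebadian, Filos-Ratsikas, Latifian and Shah computed the worst-case distortion of such rules under unit-sum utilities for up to five alternatives, and conjectured that the general problem is NP-hard. We prove their conjecture and classify the approximability of the problem. First, with $m$ alternatives it is NP-hard to approximate the distortion within a factor of $1+m^{-4}$, even for polynomially bounded integer scores. There is thus no fully polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Second, for every fixed $\eps>0$, the distortion can be approximated within a factor of $1+\eps$ in polynomial time. A single linear program, also of polynomial size for fixed $\eps$, finds a randomized positional scoring rule whose distortion is within $1+\eps$ of the best in this class.
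\end{abstract}

\section{Introduction}

The distortion of a voting rule, introduced by Procaccia and Rosenschein~\cite{PR06}, is the largest factor of social welfare that the rule can lose by seeing rankings instead of utilities. For unit-sum utilities and $m$ alternatives, the best randomized rule has distortion $\Theta(\sqrt m)$~\cite{BCHLPS,EKPS}. The \emph{randomized positional scoring rules} (RPSRs) come close to this bound while being strategyproof and easy to explain~\cite{Gib77,Bar78,EFLS23}: the best of them has distortion $\Theta(\sqrt{m\log m})$~\cite{BCHLPS,BDG18}.

Orders of growth do not say which rule to use for a given $m$. Ebadian, Filos-Ratsikas, Latifian and Shah~\cite{EFLS26} made this point by computing the distortion of RPSRs for $m\le5$. They found that a standard asymptotically optimal RPSR is beaten by an asymptotically worse one throughout that range. Their method solves a non-convex quadratic program with exponentially many variables, and they conjectured that the underlying problem is NP-hard. Their work leads to two questions.\smallskip

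\noindent\emph{1. How hard is it to compute the distortion of a given RPSR, exactly or approximately?}\smallskip

\noindent\emph{2. Can a nearly best RPSR be found efficiently for every number of alternatives?}

\subsection{Our contributions}

We answer both questions for unit-sum utilities. As in~\cite{EFLS26}, the worst case is over all numbers of agents.

\subsubsection*{For question 1}
We prove the conjecture in a strong form (Theorem~\ref{thm:hard}). Deciding whether the distortion of an RPSR reaches a given threshold is NP-complete. It remains NP-hard when the scores are integers of size at most $m^7$ and a relative error of $m^{-4}$ is allowed. We complement this with a polynomial-time approximation scheme (PTAS), which also outputs a nearly worst-case election (Theorem~\ref{thm:ptas}). The problem therefore has a PTAS but, unless $\mathrm P=\mathrm{NP}$, no FPTAS. In contrast, the distortion of a deterministic positional scoring rule can be computed exactly in polynomial time (Proposition~\ref{prop:det}).

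\subsubsection*{For question 2}
For each fixed $\eps>0$, we give one linear program of size polynomial in $m$ whose solution is an RPSR with distortion within $1+\eps$ of that of the best RPSR (Theorem~\ref{thm:best}). The designer may impose linear constraints on the scores, for example that only the first few positions receive points.

\subsection{Related work and discussion}

The closest work is~\cite{EFLS26}, and we rely on its observation that dichotomous utilities suffice. That paper builds on Filos-Ratsikas and Miltersen~\cite{FM14}, who used quadratic programs to analyze truthful rules for three alternatives and unit-range utilities. Both papers search for good rules through zero-sum games, without a polynomial bound on the running time. Asymptotic bounds for many particular RPSRs appear in~\cite{EFLS23}. For the different objective of additive distortion, Kahng and Kehne~\cite{KK22} study randomized scoring rules, and Nunley~\cite{Nun26} determines the optimal guarantee over all rules. When the preference profile is \emph{given}, the distortion of a lottery and the best lottery can be computed in polynomial time~\cite{BCHLPS,EFLS26}. The difficulty here comes from optimizing over profiles.

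Non-convex quadratic programming is NP-hard even with one negative eigenvalue~\cite{PV91}, but this does not settle the conjecture. Our input is a single monotone sequence of $m$ numbers, the set of elections depends only on $m$, and all alternatives are interchangeable. The reduction has to create combinatorial structure from the scores alone. It does so through the fact that the number of alternatives playing a given role in an election must be an integer.

Our PTAS borrows from ordered optimization the idea of enumerating monotone sequences of rounded values; see Chakrabarty and Swamy~\cite{CS19}. There, a sorted vector is paired with known weights sorted in the same direction, and its entries can be guessed at geometrically spaced indices. Here both vectors are unknown and they are sorted in opposite directions, so we choose the indices adaptively. To optimize over rules we dualize an inner linear program, as Boutilier et al.~\cite{BCHLPS} do for a fixed profile.

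\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$. The set of alternatives is $[m]$, where $m\ge2$.

\subsubsection*{Utilitarian voting}
In an \emph{election}, each of finitely many agents has a utility function $u:[m]\to\mathbb R_{\ge0}$ with $\sum_a u(a)=1$. She submits a ranking in which utilities are non-increasing, with ties ordered arbitrarily. We write $\rk(a)$ for the position of $a$ in her ranking.

\subsubsection*{Voting rules and distortion}
A \emph{scoring vector} $\sv$ satisfies $s_1\ge\dots\ge s_m\ge0$ and $|\sv|:=\sum_js_j>0$. As an input, it is a list of $m$ rationals. For a uniformly random agent, let
\[
x_a=\E[u(a)],\qquad p_a=\E[s_{\rk(a)}].
\]
The RPSR $f_{\sv}$ selects $a$ with probability $p_a/|\sv|$. Its distortion $\dist(f_{\sv})$ is the supremum of $|\sv|\max_ax_a/\ip xp$ over all elections.

\subsubsection*{Instances}
A \emph{type} consists of a ranking and a threshold $r\in[m]$. An agent of this type has utility $1/r$ for her top $r$ alternatives and $0$ for the others. An \emph{instance} is a probability distribution over types, and it defines $x$ and $p$ as above. Let
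\[
\val(\sv)=\min\{\ip xp/x_1:\text{instances with }x_1>0\}.
\]
Consider nonnegative variables $\pi_r$ and $M^r_{a,j}$, for $r,a,j\in[m]$, and the linear system
\begin{equation}\label{eq:poly}
\sum_{j'}M^r_{a,j'}=\sum_{a'}M^r_{a',j}=\pi_r,\qquad
x_a=\sum_r\sum_{j\le r}\frac{M^r_{a,j}}r,\qquad
p_a=\sum_{r,j}s_jM^r_{a,j}.
\end{equation}

\begin{lemma}\label{lem:compact}
The pairs $(x,p)$ arising from instances are exactly those satisfying~\eqref{eq:poly} with $\sum_r\pi_r=1$. Each has $m^{-4}|\sv|\le\ip xp\le|\sv|$. The minimum defining $\val(\sv)$ is attained, and $\dist(f_{\sv})=|\sv|/\val(\sv)$.
\end{lemma}
\begin{proof}
Given an instance, let $M^r_{a,j}$ be the probability of having threshold $r$ and ranking $a$ in position $j$. Conversely, if $\pi_r>0$ then $M^r/\pi_r$ is doubly stochastic, so it is a mixture of permutation matrices by the Birkhoff--von Neumann theorem.

Some alternative $a$ is ranked first with probability at least $1/m$. It has $x_a\ge m^{-2}$ and $p_a\ge m^{-2}|\sv|$, which gives the lower bound. The upper bound follows from $x_a\le1$.

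Every unit-sum utility function consistent with a ranking is a mixture of the $m$ threshold utilities for that ranking~\cite{EFLS26}. Thus every election has the same $(x,p)$ as some instance. Instances with rational probabilities are elections, and they are dense. Hence $\dist(f_{\sv})$ is the maximum of the continuous function $|\sv|\max_ax_a/\ip xp$ over the compact set of instances. By relabeling, we may take the best alternative to be $1$.
\end{proof}

\section{Hardness of computing the distortion of an RPSR}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For unit-sum utilities, deciding whether $\dist(f_{\sv})\ge d$, given $\sv$ and a rational $d>0$, is NP-complete. Moreover, it is NP-hard to distinguish
\[
\dist(f_{\sv})<d\qquad\text{from}\qquad\dist(f_{\sv})\ge(1+m^{-4})\,d,
\]
even if all scores are integers in $[1,m^7]$ and the numerator and denominator of $d$ are polynomially bounded in $m$. In particular, there is no FPTAS unless $\mathrm P=\mathrm{NP}$.
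\end{theorem}

We first describe the idea. We choose the scores so that the adversary can afford only $n$ kinds of agents, and is nearly indifferent among them. The proportions of these kinds serve as variables. The adversary must then fill the positions of these agents with the alternatives $a\ne1$, keeping $\sum_{a\neq1}x_ap_a$ small. By the Cauchy--Schwarz inequality, it is best for each alternative to appear with only one ratio of score to utility. By convexity, the alternatives in use should be used equally heavily. Each ratio then calls for an ideal number of alternatives, which is a linear form in the proportions. The adversary pays a penalty when this number is not an integer. We arrange that certain ratios test prescribed linear forms, and that the penalties at all other ratios are negligible.

\subsection{An arithmetic form of exact cover}

We reduce from \textsc{Exact Cover}~\cite{Karp}. The input consists of nonempty subsets $S_4,\dots,S_n$ of a universe $U$; the indices $1,2,3$ are reserved. The question is whether some subfamily covers each element exactly once. By duplicating sets, we assume that $|U|\le n$ and that $n$ exceeds a sufficiently large absolute constant. Set
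\[
H=4n^2,\quad Q=2n^3+1,\quad B=Q^9,\quad R=Q^{11},\quad k=R^{12},\quad K=2HR,\quad\Delta=\frac1{kQ^5}.
\]
Define at most $2n$ vectors $w^1,w^2,\ldots\in\{0,\dots,Q^2\}^n$ as follows. For each $i\ge4$, include $Q^2$ times the $i$-th unit vector. For each $e\in U$, include the vector with entries
\[
\tfrac32(Q-1)+Q\cdot\ind[i\ge4\text{ and }e\in S_i],\qquad i\in[n].
\]

\begin{lemma}\label{lem:arith}
Let $\nu\in\mathbb R^n_{\ge0}$.
\begin{enumerate}
\item[(a)] If $(Q\nu_i)_{i\ge4}$ is the indicator vector of an exact cover and $\sum_i\nu_i=2/3$, then every $\ip{w^\rho}\nu$ is a multiple of $Q$.
\item[(b)] If $|\sum_i\nu_i-2/3|\le Q^{-2}$ and every $\ip{w^\rho}\nu$ is within $1/4$ of a multiple of $Q$, then an exact cover exists.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), each inner product is $0$ or $Q$. In (b), the first family of vectors gives integers $z_i\ge0$ with $|Q\nu_i-z_i|\le1/(4Q)$ for $i\ge4$. Let $z(e)=\sum_{i:e\in S_i}z_i$, so that $0\le z(e)\le Q$. The inner product for $e$ is within $3/(2Q)+n/(4Q)<1/4$ of the integer $Q-1+z(e)$. This integer is therefore a multiple of $Q$, which forces $z(e)=1$. The sets with $z_i>0$ form an exact cover.
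\end{proof}

\subsection{The scoring vector}

For each vector $w^\rho$, define three \emph{test slopes}
\[
\kappa_{\rho,h}=k+(3\rho+h)\frac kQ+\frac{\ind[h=3]}Q,\qquad h\in\{1,2,3\}.
\]
Each is an integer multiple of $1/Q$, and any two differ by at least $k/(2Q)$. Furthermore,
\begin{equation}\label{eq:test}
k^2\le\kappa_{\rho,h}^2\le\Big(1+\frac1{4n}\Big)k^2,\qquad
\kappa_{\rho,1}-2\kappa_{\rho,2}+\kappa_{\rho,3}=\frac1Q.
\end{equation}

We define a sequence $t_1,t_2,\dots$, from which $\sv$ will be obtained by adding a constant. For $i\in[n]$, \emph{block} $i$ consists of positions $(i-1)R+1,\dots,iR$.
\begin{itemize}
\item The last position $iR$ of block $i$ has a value $b_i$, specified below.
\item Immediately before it is the \emph{window} of block $i$. For each $(\rho,h)$, it has $w^\rho_i$ positions of value $\kappa_{\rho,h}^2/i$. A window has at most $Q^3$ positions.
\item For $i\ge2$, all remaining positions of block $i$ have value $b_{i-1}$. There are at least $R/2$ of them.
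\item In block $1$, the window is preceded by the \emph{absorber}. For each $(\rho,h)$ and each pair $i<i'$ in $[n]$, it has $B$ positions of value $(i'/i)\kappa_{\rho,h}^2$. It has at most $2Q^{10}$ positions.
\item The remaining positions of block $1$, at least $R/2$ of them, form the \emph{head} and have value $k^2R^2$.
\item Positions $nR+1,\dots,K$ have value $b_n$, and all later positions have value $0$.
\end{itemize}
Within each window and within the absorber, values appear in non-increasing order.

Let $g_i=\sum_{j<iR}\sqrt{t_j/i}$, which involves only $b_1,\dots,b_{i-1}$. For $i=1,\dots,n$ in turn, choose an integer multiple $b_i$ of $k^{-2}$ with
\begin{equation}\label{eq:b}
0\le b_i+3g_i-k^2\Big(\frac1i-\frac1H\Big)\le\frac2{k^2}.
\end{equation}
Inductively, the earlier values lie in $(0,k^2R^2]$, so $g_i\le kR^3$ and $k^2(1/i-2/H)\le b_i\le k^2/i$. Consequently
\begin{equation}\label{eq:bb}
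b_n\ge\frac{k^2}{2n},\qquad i\,b_{i-1}\ge\Big(1+\frac1{2n}\Big)k^2\quad(2\le i\le n).
\end{equation}
The absorber values lie in $[(1+1/n)k^2,\,2nk^2]$. Together with~\eqref{eq:test}, these bounds show that $t$ is non-increasing.

Choose an integer $N$ within distance $1$ of $(4g_1+2g_2+3g_3)/9$, and set
\[
Z=K-R,\qquad m=1+N+Z,\qquad\lambda=\frac49k^2-N,\qquad D=\frac43k^2-\frac{k^2}H-3N.
\]
Then $K\le kR^2/4\le N<m\le4kR^2$, and also $\lambda\ge R$ and $k^2\le D\le\frac43k^2$. The scoring vector is
\[
s_j=t_j+\lambda/R\qquad(j\in[m]).
\]
All parameters are polynomial in $n$. The $b_i$ and $N$ can be chosen after approximating each $g_i$ within $k^{-2}/10$, so the construction takes polynomial time.

\subsection{Worst-case agent types}

For the rest of Section~\ref{sec:hard} we multiply all utilities by $R$, so threshold $r$ gives utility $R/r$. We also write $t(a)=t_{\rk(a)}$ and let $p_a=\E[t(a)]$, leaving out the constant part of the scores. Since now $\sum_ax_a=R$, we have
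\begin{equation}\label{eq:Phi}
\val(\sv)=D+\min\frac\Phi{x_1},\qquad\text{where }\Phi=\lambda+\ip xp-Dx_1.
\end{equation}

An agent places a \emph{load} $\ell(a)=\sqrt{u(a)t(a)}$ on each alternative $a\ne1$. A positive load has \emph{slope} $\kappa(a)=\sqrt{t(a)/u(a)}$, so that $u(a)=\ell(a)/\kappa(a)$ and $t(a)=\ell(a)\kappa(a)$. The agent's total load $g=\sum_{a\ne1}\ell(a)$ satisfies
\begin{equation}\label{eq:g}
g\le\min\{r,K\}\sqrt{R/r}\cdot kR\le kR^3.
\end{equation}
Her \emph{slack} is $\eta=t(1)+3g-k^2(u(1)-1/H)$. For an instance, define
\[
L_a=\E[\ell(a)],\quad G=\sum_{a\ne1}L_a,\quad y=x_1-\frac23,\quad\Psi=\sum_{a\ne1}(x_ap_a-2L_a+1)-Z.
\]
By definition, $p_1=\E[\eta]-3G+k^2(x_1-1/H)$ and $\sum_{a\ne1}x_ap_a=\Psi+2G-N$. Substituting these and the values of $\lambda$ and $D$ gives the identity
\begin{equation}\label{eq:id}
\Phi=k^2y^2-3(G-N)y+x_1\E[\eta]+\Psi.
\end{equation}

For $i\in[n]$, call an agent \emph{regular of kind $i$} if her threshold is $iR$ and she ranks alternative $1$ in position $iR$. All other agents are \emph{irregular}. Let $\mu_i$ be the probability of kind $i$, and let $\nu_i=\mu_i/i$ be its contribution to $x_1$.

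\begin{lemma}\label{lem:slack}
Regular agents have $0\le\eta\le2/k^2$. Irregular agents have $\eta\ge k^2/R^2$.
\end{lemma}
\begin{proof}
An agent of kind $i$ has $t(1)=b_i$, $u(1)=1/i$ and $g=g_i$, so the first claim is~\eqref{eq:b}. Consider an irregular agent with threshold $r$, and let $j=\rk(1)$. If $j>r$ or $r>K$, then $u(1)\le1/(2H)$ and $\eta\ge k^2/(2H)$. Otherwise $j\le r\le K$ and $u(1)=R/r\le R/j$, and there are three cases.

If $j$ is in the head, then $\eta\ge k^2(R^2-R)$.

If $j$ is in the window of block $i$, or in the absorber with $i=1$, then $t_j\ge k^2/i$ and $j\ge iR-3Q^{10}$. Thus $R/j-1/i\le6/Q\le1/(2H)$, and $\eta\ge k^2/(2H)$.

In the remaining case, $t_j=b_i$ for some $i$ with $iR\le j$. Irregularity forces $r\ge iR+1$. By~\eqref{eq:b},
\[
\eta\ge k^2\Big(\frac1i-\frac R{iR+1}\Big)-3g_i\ge\frac{k^2}{2n^2R}-3kR^3\ge\frac{k^2}{R^2}.\qedhere
\]
\end{proof}

The agents of kind $i$ together place load $\nu_i\sqrt{it_j}$, with slope $\sqrt{it_j}$, through each position $j<iR$. Let $Y_\kappa$ be the total load of slope $\kappa$ placed by regular agents.

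\begin{lemma}\label{lem:slopes}
Let $\kappa=\kappa_{\rho,h}$ be a test slope. Then $Y_\kappa=\kappa\ip{w^\rho}\nu$. Every other slope $\kappa'$ of a regular agent satisfies $\kappa/\kappa'+\kappa'/\kappa-2\ge Q^{-3}$.
\end{lemma}
\begin{proof}
For kind $i$, the window of block $i$ yields only test slopes, and exactly $w_i^\rho$ of its positions yield $\kappa$. Every earlier position $j$ has $it_j\ge(1+1/(2n))k^2$. This follows from~\eqref{eq:bb} if $i\ge2$, and from the values of the head and absorber if $i=1$. By~\eqref{eq:test}, these positions yield no test slope, which proves the first claim. These bounds and the spacing of the test slopes also show that the larger of $\kappa,\kappa'$ is at least $1+1/(4Q)$ times the smaller. This gives the second claim.
\end{proof}

\subsection{Correctness of the reduction}

\begin{lemma}\label{lem:yes}
If an exact cover exists, then $\val(\sv)\le D+\Delta/2$.
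\end{lemma}
\begin{proof}
We construct an instance with regular agents only.

\paragraph{The proportions}
For $i\ge4$, let $\nu_i=1/Q$ if $S_i$ is in the cover and $\nu_i=0$ otherwise. Determine $\nu_1,\nu_2,\nu_3$ from
\begin{equation}\label{eq:sys}
\sum_i\nu_i=\frac23,\qquad\sum_ii\nu_i=1,\qquad\sum_iig_i\nu_i=N.
\end{equation}
To see that this is possible, let $\Lambda\ge kR^2/2$ be the sum of $\sqrt{t_j}$ over the head. All other values $t_j$ are at most $2nk^2$, so $ig_i=(1+O(1/Q))\sqrt i\,\Lambda$ uniformly in $i$. Divide the last equation by $\Lambda$. As $n\to\infty$, the coefficient matrix of $(\nu_1,\nu_2,\nu_3)$ tends to the matrix with rows $(1,1,1)$, $(1,2,3)$ and $(1,\sqrt2,\sqrt3)$, which is invertible. The vector $(4/9,1/9,1/9)$ satisfies the equations up to errors $O(n^2/Q)=O(1/n)$. Hence there is a solution with $\nu_1,\nu_2,\nu_3\ge1/10$.

Let kind $i$ have probability $\mu_i=i\nu_i$. By~\eqref{eq:sys}, these probabilities sum to $1$, and we have $y=0$ and $\sum_\kappa Y_\kappa=N$.

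\paragraph{The loads}
Consider the slopes with $Y_\kappa>0$. There are at most $Q^2$ of them, since $t$ takes $O(n^3)$ values. All of them are at least $k$ and every positive $\nu_i$ is at least $1/Q$, so $Y_\kappa\ge k/Q$. For a test slope, $Y_\kappa$ is an integer by Lemmas~\ref{lem:arith}(a) and~\ref{lem:slopes}.

We claim that every other such slope has $Y_\kappa\ge Bk/Q$. Suppose that it arises from kind $i'$ and position $j<i'R$, where $\nu_{i'}>0$. If $j$ is in no window, at least $B$ positions before $i'R$ have the value $t_j$, and the claim follows. Otherwise $j$ is in the window of a block $i<i'$, so $\kappa^2=(i'/i)\kappa_{\rho,h}^2$ for some $(\rho,h)$. Then kind $1$ has this same slope at $B$ positions of the absorber, and the claim follows again.

\paragraph{The rankings}
Round each $Y_\kappa$ to $n_\kappa\in\{\lfloor Y_\kappa\rfloor,\lceil Y_\kappa\rceil\}$ so that $\sum_\kappa n_\kappa=N$. Partition the alternatives other than $1$ into a group of size $n_\kappa$ for each slope, and $Z$ spare alternatives. An agent of kind $i$ fills her positions of slope $\kappa$ with uniformly random distinct members of the group of $\kappa$. This is possible because $n_\kappa\ge k/Q-1\ge nR$. She puts alternative $1$ in position $iR$, spare alternatives in positions $iR+1,\dots,K$, and everything else after position $K$.

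A spare alternative has $x_a=L_a=0$. A member of the group of $\kappa$ has $L_a=Y_\kappa/n_\kappa$, $x_a=L_a/\kappa$ and $p_a=L_a\kappa$. Test slopes have no rounding error, so
\[
\Psi=\sum_\kappa\frac{(Y_\kappa-n_\kappa)^2}{n_\kappa}\le Q^2\cdot\frac{2Q}{Bk}=\frac{2\Delta}Q.
\]
By~\eqref{eq:id} and Lemma~\ref{lem:slack}, $\Phi/x_1\le2/k^2+3\Delta/Q\le\Delta/2$. The claim follows from~\eqref{eq:Phi}.
\end{proof}

The converse has to handle arbitrary instances, in which agents may be irregular and alternatives may mix slopes.

\begin{lemma}\label{lem:no}
If $\val(\sv)\le D+\Delta$, then an exact cover exists.
\end{lemma}
\begin{proof}
Take an instance with $\Phi\le\Delta x_1$. Since $x_1\le R$, we have $\Phi\le1$.

\paragraph{Step 1: Almost all agents are regular}
The Cauchy--Schwarz inequality gives $x_ap_a\ge L_a^2$, so $\Psi\ge-Z\ge-R^2$. By~\eqref{eq:g}, $|G-N|\le kR^3$, and hence $3|G-N||y|\le\frac12k^2y^2+\frac92R^6$. Identity~\eqref{eq:id} yields
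\[
\tfrac12k^2y^2+x_1\E[\eta]\le5R^6.
\]
Both terms are nonnegative. It follows that $|y|\le4R^3/k$, so $1/2\le x_1\le1$, $\Phi\le\Delta$ and $\E[\eta]\le10R^6$.

By Lemma~\ref{lem:slack}, irregular agents have probability at most $10R^8/k^2=10R^{-16}$. They contribute at most $10R^{-15}$ to $x_1$ and, by~\eqref{eq:g}, at most $10/R$ to $G$. Thus
\begin{equation}\label{eq:nu}
\Big|\sum_i\nu_i-\frac23\Big|\le Q^{-2}.
\end{equation}
As $\sum_i\nu_i\le\mu_1+(1-\mu_1)/2$, we also have $\mu_1\ge1/4$.

\paragraph{Step 2: $\Psi$ is a sum of nonnegative penalties}
For $a\ne1$, let $f_a$ be the probability that an agent of kind $1$ ranks $a$ in one of the positions $R+1,\dots,K$. Then $\sum_{a\neq1}f_a=Z$, so
\[
\Psi=\sum_{a\ne1}\Psi_a,\qquad\text{where }\Psi_a=x_ap_a-2L_a+1-f_a.
\]
Fix $a$. Let $(\ell,\kappa)$ and $(\ell',\kappa')$ be the loads and slopes at $a$ of two independent agents; terms with zero load are taken to be zero. Define
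\begin{equation}\label{eq:V}
V_a=\E[\ell/\kappa]\,\E[\ell\kappa]-L_a^2=\frac12\E\Big[\ell\ell'\Big(\frac\kappa{\kappa'}+\frac{\kappa'}\kappa-2\Big)\Big]\ge0.
\end{equation}
The agents counted by $f_a$ give $a$ zero utility and a score of at least $b_n$. Hence $p_a\ge\E[\ell\kappa]+\mu_1f_ab_n$. Also $x_a\ge\E[\ell/\kappa]$. Every slope, regular or not, is at most $k\sqrt{mR}\le2(kR)^{3/2}$, so~\eqref{eq:bb} gives
\[
x_a\mu_1b_n\ge\frac{L_a}{2(kR)^{3/2}}\cdot\frac{k^2}{8n}\ge4L_a.
\]
Combining these bounds,
\[
\Psi_a\ge(L_a-1)^2+V_a+f_a(4L_a-1).
\]
Call $a$ \emph{heavy} if $L_a>1/2$ and \emph{light} otherwise. For heavy $a$,
\begin{equation}\label{eq:heavy}
\Psi_a\ge(L_a-1)^2+V_a+f_a.
\end{equation}
For light $a$,
\begin{equation}\label{eq:light}
\Psi_a\ge(1-f_a)(1-L_a)^2+f_a(L_a^2+2L_a)\ge\max\Big\{\frac{1-f_a}4,\frac{L_a}2\Big\}.
\end{equation}

\paragraph{Step 3: The total penalty is small}
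We have $(L_a-1+f_a)^2\le4\Psi_a$ for every $a\ne1$. Indeed, the left side is at most $2(L_a-1)^2+2f_a$ if $a$ is heavy, and at most $\max\{L_a,1-f_a\}$ if $a$ is light. Since $G-N=\sum_{a\ne1}(L_a-1+f_a)$, it follows that $(G-N)^2\le4m\Psi$. Therefore
\[
3|G-N||y|\le k^2y^2+\frac{9m}{k^2}\Psi\le k^2y^2+\frac\Psi2.
\]
Now~\eqref{eq:id} gives $\Psi\le2\Phi\le2\Delta$.

\paragraph{Step 4: The load of each test slope is nearly an integer}
Fix a test slope $\kappa$. Write $L_a=\alpha_a+\beta_a+\iota_a$, where $\alpha_a$ comes from regular agents with slope $\kappa$, $\beta_a$ from regular agents with other slopes, and $\iota_a$ from irregular agents. By Step~1, $\sum_a\iota_a\le10/R$. By Lemma~\ref{lem:slopes} and~\eqref{eq:V},
\[
\sum_a\alpha_a=Y_\kappa\le2kQ^2,\qquad V_a\ge Q^{-3}\alpha_a\beta_a.
\]
A heavy $a$ has $\max\{\alpha_a,\beta_a\}\ge1/5$, so~\eqref{eq:heavy} implies $\min\{\alpha_a,\beta_a\}\le5Q^3\Psi_a$.

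Let $T$ be the set of heavy alternatives with $\alpha_a\ge\beta_a$. Then $|T|\le5Y_\kappa\le10kQ^2$. For $a\in T$ we have $|\alpha_a-L_a|\le5Q^3\Psi_a+\iota_a$. For $a\notin T$ we have $\alpha_a\le5Q^3\Psi_a$, using~\eqref{eq:light} when $a$ is light. Finally, $\sum_{a\in T}|L_a-1|\le\sqrt{|T|\Psi}$ by~\eqref{eq:heavy}. Altogether,
\[
\big|Y_\kappa-|T|\big|\le10Q^3\Delta+\frac{10}R+\sqrt{20kQ^2\Delta}\le5Q^{-3/2}.
\]

By~\eqref{eq:test} and Lemma~\ref{lem:slopes},
\[
\ip{w^\rho}\nu=Q\,\big(Y_{\kappa_{\rho,1}}-2Y_{\kappa_{\rho,2}}+Y_{\kappa_{\rho,3}}\big).
\]
So every $\ip{w^\rho}\nu$ is within $20/\sqrt Q\le1/4$ of a multiple of $Q$. Together with~\eqref{eq:nu}, Lemma~\ref{lem:arith}(b) yields an exact cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:compact}, and in its notation, $\dist(f_{\sv})\ge d$ holds exactly when $d\ip xp-|\sv|x_1\le0$ at some point of a polytope with a description of polynomial size. Vavasis~\cite{Vav90} proved that deciding whether a rational quadratic function takes a value at most a given bound on a rational polyhedron is in NP. This gives membership.

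For hardness, the constructed scores lie in $[1,m^2]$. Let $s_j'=\lceil m^5s_j\rceil\le m^7$. The function $\val$ is homogeneous and non-decreasing in each score, so
\[
m^5\val(\sv)\le\val(\sv\,')\le(1+m^{-5})\,m^5\val(\sv).
\]
Set $d=|\sv\,'|/(m^5(D+\Delta))$, a ratio of polynomially bounded integers. If there is no exact cover, Lemma~\ref{lem:no} gives $\dist(f_{\sv\,'})<d$. If there is one, Lemma~\ref{lem:yes} and $m\ge k\ge40Q^5$ give
\[
\frac{\dist(f_{\sv\,'})}d\ge\frac{D+\Delta}{(1+m^{-5})(D+\Delta/2)}\ge\frac{1+\Delta/(4k^2)}{1+m^{-5}}\ge\frac{1+10m^{-4}}{1+m^{-5}}\ge1+m^{-4}.\qedhere
\]
\end{proof}

\section{Algorithms for positional scoring rules}\label{sec:alg}

We return to the notation of Section~2 and normalize $|\sv|=1$. Let $\eps\in(0,1]$, where without loss of generality $1/\eps$ is an integer. Write
\[
\tau(m,\eps)=(m/\eps)^{O(\eps^{-1}\log(2/\eps))}.
\]

\begin{theorem}\label{thm:ptas}
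For unit-sum utilities, there is a deterministic algorithm that, given $\sv$ and $\eps$, computes a number $d$ with $d\le\dist(f_{\sv})\le(1+\eps)d$. It also outputs an election, as a list of types with multiplicities, on which $f_{\sv}$ has distortion at least $d$. It runs in time $\tau(m,\eps)$ times a polynomial in the input length.
\end{theorem}

If we knew a vector $c$ that bounds the worst-case welfare vector $x$ from above, we could minimize the linear function $\ip cp$ in place of $\ip xp$. We show that a short list of such vectors suffices, and that the list does not depend on the rule.

\subsection{Worst-case welfare vectors}

\begin{lemma}\label{lem:sorted}
Some instance attaining $\val(\sv)$ has $x_2\le\dots\le x_m$ and $p_2\ge\dots\ge p_m$.
\end{lemma}
\begin{proof}
Take a minimizing instance and alternatives $a,b\ne1$. Average this instance with the one in which $a$ and $b$ exchange names. This preserves $x_1$ and decreases $\ip xp$ by $\frac12(x_a-x_b)(p_a-p_b)$. Hence $(x_a-x_b)(p_a-p_b)\le0$. Now sort the alternatives other than $1$ by increasing $x$, breaking ties by decreasing $p$.
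\end{proof}

\begin{lemma}\label{lem:net}
In time $\tau(m,\eps)$ one can list a set $\mathcal F\subset\mathbb Q^m_{>0}$ with the following property. If $x,p\in[0,1]^m$ are sorted as in Lemma~\ref{lem:sorted} and $m^{-4}\le\ip xp\le1$, then some $c\in\mathcal F$ satisfies $c\ge x$ coordinatewise and $\ip cp\le(1+\eps)\ip xp$.
\end{lemma}
\begin{proof}
Let $\delta=\eps/10$ and $\gamma=\delta m^{-5}$. The \emph{grid} consists of $\gamma,\gamma(1+\delta),\gamma(1+\delta)^2,\dots$, up to the first value that is at least $1$. It has $L=O(\eps^{-1}\log(m/\eps))$ values.

\paragraph{The list}
A \emph{code} consists of a power of two $\beta\in[\delta m^{-4}/(4L),\,\delta/L]$, a grid value $c_1$, and at most $J=7L/\delta$ pairs $(v,q)$ of grid values. Along the sequence of pairs, $v$ is non-decreasing and $q$ is non-increasing. The code describes a vector $c$ that starts with $c_1$. Each pair in turn then appends a \emph{run} of $\lceil\beta/(vq)\rceil$ entries equal to $v$, stopping at index $m$. Let $\mathcal F$ consist of the vectors of length $m$ obtained in this way. The number of codes is at most
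\[
O(\log m)\cdot LJ\binom{J+L}L^2=(1/\delta)^{O(L)},
\]
which is within the stated bound.

\paragraph{Encoding a pair $(x,p)$}
Round all coordinates up to the grid, obtaining $\hat x$ and $\hat p$, and let $C=\ip{\hat x}{\hat p}$. Since $\hat x_a\hat p_a\le(1+\delta)^2x_ap_a+2\gamma$, we have
\[
m^{-4}\le C\le(1+5\delta)\ip xp\le2.
\]
Choose $\beta$ with $\delta C/(4L)<\beta\le\delta C/(2L)$, and let $c_1=\hat x_1$. Build the runs from left to right. If the next run starts at index $a$, set $q=\hat p_a$. Let $v$ be the smallest grid value that bounds $\hat x$ from above on the $\lceil\beta/(vq)\rceil$ indices starting at $a$, ignoring indices beyond $m$. The largest grid value always qualifies. The resulting vector satisfies $c\ge\hat x\ge x$.

The values $q$ are non-increasing. A value of $v$ that is rejected for one run is rejected for all later runs, because the interval that it must bound starts later and is no shorter. So the values $v$ are non-decreasing.

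\paragraph{The error}
Fix a value $v$ used by some run, and consider the indices $b\ge2$ with $c_b=v>\hat x_b$. There are none if $v=\gamma$. Otherwise, let the first run with value $v$ start at $a$, and let $q=\hat p_a$. The value $v/(1+\delta)$ was rejected there. Hence $\hat x$ reaches $v$ within the $\lceil(1+\delta)\beta/(vq)\rceil$ indices starting at $a$. There are thus fewer than $2\beta/(vq)$ indices $b$ to consider, and each has $c_b\hat p_b\le vq$. Summing over $v$,
\[
\ip cp\le\ip c{\hat p}\le C+2L\beta\le(1+\delta)C\le(1+\eps)\ip xp.
\]

\paragraph{The number of runs}
There are at most $L-1$ runs on which $\hat p$ is not constant. Every other run, except possibly the last, contributes at least $\beta$ to $\ip c{\hat p}$. The number of runs is therefore at most $L+(C+2L\beta)/\beta\le7L/\delta$. So $c\in\mathcal F$.
\end{proof}

\subsection{Approximating the distortion of an RPSR}

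For each $c\in\mathcal F$ we solve the following program. It removes the denominator $x_1$ by the usual rescaling for linear-fractional programs, so the total mass $\sum_r\pi_r$ is a variable.

\begin{tcolorbox}
\centerline{\underline{Linear Program $\mathcal L(c,\sv)$}}
\begin{align*}
\min\quad&\textstyle\sum_ac_ap_a\\
\text{s.t.}\quad&(\pi,M,x,p)\text{ satisfies~\eqref{eq:poly}},\qquad\pi,M\ge0\\
&x_a\le c_a\textstyle\sum_r\pi_r\qquad\forall a\in[m]\\
&x_1=1.
\end{align*}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Let $W(\sv)$ be the smallest optimal value over $c\in\mathcal F$. Dividing a feasible solution by $\sum_r\pi_r>0$ gives an instance with $x\le c$. The objective value equals $\ip cp/x_1\ge\ip xp/x_1$ for that instance. Conversely, take the instance of Lemma~\ref{lem:sorted} and the vector $c$ that Lemma~\ref{lem:net} provides for it. Dividing by $x_1$ gives a feasible solution of value at most $(1+\eps)\val(\sv)$. Hence
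\begin{equation}\label{eq:W}
\val(\sv)\le W(\sv)\le(1+\eps)\val(\sv).
\end{equation}
Output $d=1/W(\sv)$. The election is obtained from Birkhoff--von Neumann decompositions of a rational optimal solution, which take polynomial time.
\end{proof}

\subsection{Finding a nearly best RPSR}

\begin{theorem}\label{thm:best}
Let $\mathcal S$ be a nonempty polytope of scoring vectors with $|\sv|=1$, given by rational inequalities; for example, the set of all such vectors. For unit-sum utilities, a single linear program finds $\sv\in\mathcal S$ with
\[
\dist(f_{\sv})\le(1+\eps)\inf_{\sv\,'\in\mathcal S}\dist(f_{\sv\,'}).
\]
It can be constructed and solved in time $\tau(m,\eps)$ times a polynomial in the description length of $\mathcal S$.
\end{theorem}
\begin{proof}
Substitute the definition of $p$ into the objective of $\mathcal L(c,\sv)$ and add slack variables. The program takes the form
\[
\min\{\ip{C_c\sv}z:\ A_cz=b_c,\ z\ge0\},
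\]
where $A_c$, $b_c$ and $C_c$ do not depend on $\sv$. Discard the vectors $c$ for which it is infeasible. Each remaining program has a finite nonnegative value for all $\sv\in\mathcal S$. By duality, this value is at least $v$ if and only if some $y_c$ satisfies $A_c^{\top}y_c\le C_c\sv$ and $\ip{b_c}{y_c}\ge v$. These conditions are linear in $(\sv,v,y_c)$. Maximizing $v$ subject to all of them and $\sv\in\mathcal S$ therefore maximizes $W$ over $\mathcal S$. By~\eqref{eq:W}, a maximizer $\sv$ satisfies
\[
(1+\eps)\val(\sv)\ge W(\sv)\ge W(\sv\,')\ge\val(\sv\,')\qquad\text{for all }\sv\,'\in\mathcal S.\qedhere
\]
\end{proof}

Theorems~\ref{thm:ptas} and~\ref{thm:best} also hold for the unit-range utilities of~\cite{FM14}, which have maximum $1$ and minimum $0$. One restricts the thresholds to $r\le m-1$ and replaces the utility $1/r$ by $1$ in~\eqref{eq:poly}. Lemma~\ref{lem:compact}, including its bounds on $\ip xp$, remains valid, and the other proofs are unchanged.

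\subsection{Deterministic positional scoring rules}

A deterministic positional scoring rule selects an alternative of highest total score. Its distortion was computed in~\cite{EFLS26} by a linear program with up to $2(m-1)!$ variables. Lemma~\ref{lem:compact} reduces this to $O(m^3)$.

\begin{proposition}\label{prop:det}
For unit-sum utilities, the distortion of a deterministic positional scoring rule, with ties broken adversarially or by a fixed order, can be computed exactly in polynomial time.
\end{proposition}
\begin{proof}
By relabeling an election, we may assume that the winner has the highest tie-breaking priority. Call this alternative $2$. Add the constraints $\sum_r\pi_r=1$ and $p_2\ge p_a$ for all $a$ to~\eqref{eq:poly}. Every election with this winner gives a point of the resulting polytope, and every rational point gives such an election. If $x_2=0$ is feasible, the distortion is infinite. Otherwise, maximize $x_1/x_2$ over the polytope, which is a linear-fractional program. The maximum is at least $1$, as the fully symmetric instance shows. By symmetry among the alternatives other than $2$, it equals the distortion.
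\end{proof}

\section{Discussion and future work}

Our results classify the complexity of the problem, but they do not provide a practical solver. The exponent of the approximation scheme is large, and the reduction produces $m=\Theta(n^{462})$ alternatives. We have optimized neither. It remains open whether the distortion can be approximated in time $h(\eps)\cdot\mathrm{poly}(m)$ for some function $h$.

The reduction uses the unit-sum normalization in an essential way, since the slope of a position has to depend on the agent's threshold. We do not know whether exact computation is hard for unit-range utilities. Theorem~\ref{thm:hard} also concerns the evaluation of a given rule, and does not exclude an efficient exact description of the best RPSR.

Finally, the extension to support voting schemes raised in~\cite{EFLS26} remains open. Their selection probabilities need not be linear in the distribution of rankings, so Lemmas~\ref{lem:compact} and~\ref{lem:sorted} do not apply to them.

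\end{document}
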